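\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amsthm,amssymb,geometry}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\icr}{icr}
\DeclareMathOperator{\fri}{fri}
\DeclareMathOperator{\qri}{qri}

\title{The sum rule characterises the face relative interior}
\author{Claude}
\date{Autonomous unpublished manuscript}

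\begin{document}

\maketitle

\begin{abstract}
Several inequivalent substitutes for the relative interior are used in infinite dimensions. We ask which substitutes are possible at all, if they are to be nonempty, to agree with the usual notion in finite dimensions, and to be compatible with affine maps and convex hulls.

We show that the face relative interior of D\'iaz Mill\'an and Roshchina is the smallest of them, that it satisfies the exact sum rule $\fri(C+D)=\fri C+\fri D$, and that it is the only one that does. The exact rules for images, intersections and convex hulls fail for every substitute. These results hold for compact convex sets in $l_2$, for closed bounded convex sets in $l_2$, and for bounded CS-closed sets in separable Banach spaces.
\end{abstract}

\section{Introduction}

In a Euclidean space there are exact formulas for the relative interior of an intersection, a linear image, a sum and a convex hull of convex sets \cite[Theorems~6.5, 6.6, 6.9 and Corollary~6.6.2]{Rockafellar}. Each infinite-dimensional generalisation loses a part of this calculus. The intrinsic core commutes with linear maps and sums as long as it is nonempty \cite[Theorem~6.5]{Weis}, but it is empty for many compact sets. The quasi-relative interior \cite{BorweinLewis} is nonempty for all nonempty closed convex sets in separable Banach spaces, but it is not additive: this was shown by Z\u{a}linescu \cite{Zalinescu}, answering a question of Borwein and Goebel \cite{BorweinGoebel}. Between the two lies the \emph{face relative interior} $\fri C$ of D\'iaz Mill\'an and Roshchina \cite{DR}, which is the set of points whose minimal face is dense in $C$. They proved that $\fri C+\fri D\subseteq\fri(C+D)$, and used Z\u{a}linescu's sets to show that the inclusion can be strict.

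These works start from a definition and find out which rules it obeys. We ask the converse question: \emph{is the face relative interior one choice among many, or is it forced by the calculus?} We call a notion of interior \emph{admissible} if it is nonempty, is the usual one in finite dimensions, and satisfies the easy inclusions in the formulas for images and for convex hulls. The precise definition, which does not mention faces, is given in Section~\ref{sec:def}. The face relative and quasi-relative interiors are admissible, and so are two other classical notions.

In Section~\ref{sec:sum} we prove that $\fri(C+D)=\fri C+\fri D$ for all bounded CS-closed sets in separable Banach spaces (Theorem~\ref{thm:sum}). Both the intrinsic core and the quasi-relative interior violate this identity already for compact sets.

Section~\ref{sec:min} shows that every admissible interior $I$ satisfies $\fri C\subseteq I(C)\subseteq\qri C$ (Theorem~\ref{thm:sandwich}). The difficulty is in the first inclusion, since nonemptiness says nothing about where the interior points are. Given $x\in\fri C$, we construct a single convex set, \emph{every} point of which is sent into the minimal face of $x$ by some affine map of that set onto $C$.

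Our main result, Theorem~\ref{thm:main} in Section~\ref{sec:unique}, states that the face relative interior is the only admissible interior that satisfies the sum rule. For any other, the rule fails for the sum of some set with a line segment. In Section~\ref{sec:rest} we check that the remaining three Euclidean formulas fail for every admissible interior. So only one of the four formulas can be kept in infinite dimensions, and there is only one way to keep it.

Points with a dense minimal face have also been studied under other descriptions. They are the almost internal points of infinite-dimensional topology (see \cite{BRZ}), and for compact convex sets in Fr\'echet spaces Berezin and Miftakhov \cite[Theorem~1]{BM} identified them with the barycentres of probability measures of full support. We are not aware of an earlier characterisation of a generalised relative interior by calculus rules. In spirit, our result is close to Schneider's characterisation of the Steiner point by additivity, equivariance and continuity \cite{Schneider}.

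\section{Admissible interiors: definition and examples}\label{sec:def}

We first collect the facts about minimal faces and convex series that we need. We then state the axioms and introduce a set that serves as a source of examples throughout the paper. All spaces are real, and $\N=\{1,2,\dots\}$.

\subsection{Minimal faces and convex series}

We write $(x,y)=\{(1-t)x+ty\,|\,0<t<1\}$, so that $(x,x)=\{x\}$. A convex subset $F$ of a convex set $C$ is a \emph{face} if $y,z\in C$ and $(y,z)\cap F\neq\emptyset$ imply $y,z\in F$. The smallest face containing $x\in C$ is given by Alfsen's formula (see \cite[Proposition~4.1]{Weis}),
\begin{equation}\label{eq:alfsen}
F_{\min}(x,C)=\{y\in C\,|\,x\in(y,z)\text{ for some }z\in C\}.
\end{equation}
In particular, if $0\in C$, then its minimal face is the increasing union
\begin{equation}\label{eq:facezero}
F_{\min}(0,C)=\bigcup_{N\in\N}C\cap(-NC).
\end{equation}

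For a convex set $C$ in a Hausdorff locally convex space $X$, the relative interior $\ri C$ is the interior of $C$ in its closed affine hull. The intrinsic core, the face relative interior and the quasi-relative interior are
\begin{align*}
\icr C&=\{x\in C\,|\,F_{\min}(x,C)=C\},\\
\fri C&=\{x\in C\,|\,C\subseteq\overline{F_{\min}(x,C)}\},\\
\qri C&=\{x\in C\,|\,\overline{\cone}(C-x)\text{ is a linear subspace}\}.
\end{align*}
We have $\ri C\subseteq\icr C\subseteq\fri C\subseteq\qri C$, with equalities when $C$ is finite-dimensional \cite[Theorem~2.3 and Remark~2.4]{DR}. For $x\in C$ (see \cite[Lemma~2.7]{BorweinGoebel} or \cite[(8)]{Zalinescu}),
\begin{equation}\label{eq:qri}
x\notin\qri C\iff f(x)=\inf f(C)<\sup f(C)\ \text{ for some }f\in X^*.
\end{equation}
From \cite[Propositions~4.3, 4.6 and Remark~4.5]{DR} we take the rules
\begin{equation}\label{eq:rules}
\begin{gathered}
\fri(C\times D)=\fri C\times\fri D,\qquad T(\fri C)\subseteq\fri T(C),\\
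\fri C+\fri D\subseteq\fri(C+D),
\end{gathered}
\end{equation}
where $C$ and $D$ are convex and $T$ is a continuous affine map.

A \emph{convex series} in $C$ is a series $\sum_n\lambda_nx_n$ with $x_n\in C$, $\lambda_n\geq0$ and $\sum_n\lambda_n=1$. The set $C$ is \emph{CS-closed} if it contains the sums of its convergent convex series, and \emph{CS-compact} if moreover all of them converge \cite{Jameson}. In a Banach space closed convex sets are CS-closed, and bounded CS-closed sets are CS-compact. Splitting off one term of a series shows that in a CS-compact set
\begin{equation}\label{eq:series}
x_k\in F_{\min}\Bigl(\sum_n\lambda_nx_n,\,C\Bigr)\quad\text{whenever }\lambda_k>0.
\end{equation}
Applied to a dense sequence, this gives $\fri C\neq\emptyset$ for every nonempty separable CS-compact set, as in \cite[Theorem~3.5]{DR}.

\subsection{The axioms}

Throughout the paper $\cC$ is any one of the following three classes:
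\begin{itemize}
\item[$\cK$:] nonempty compact convex subsets of separable Hilbert spaces;
\item[$\cH$:] nonempty closed bounded convex subsets of separable Hilbert spaces;
\item[$\cB$:] nonempty bounded CS-closed subsets of separable Banach spaces.
\end{itemize}
Each set is considered together with its ambient space, which may be finite-dimensional. Each class is stable under continuous affine maps between its ambient spaces, finite products, sums, convex hulls of two sets, and nonempty intersections with closed half-spaces. This follows from compactness for $\cK$, from weak compactness for $\cH$, and by regrouping absolutely convergent series for $\cB$. Although $\cK\subset\cH\subset\cB$, the three cases need separate attention, because the auxiliary sets in our proofs must stay within the given class.

\begin{definition}[Admissible interior]\label{def:adm}
An \emph{admissible interior} on $\cC$ is a rule $I$ that assigns to every $C\in\cC$ a subset $I(C)\subseteq C$ so that the following conditions hold.
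\begin{itemize}
\item[(A1)] $I(C)\neq\emptyset$.
\item[(A2)] $I(C)=\ri C$ if $C$ is finite-dimensional.
\item[(A3)] $T(I(C))\subseteq I(T(C))$ for every continuous affine map $T$ between ambient spaces.
\item[(A4)] If $C$ and $D$ lie in the same space, $x\in I(C)$ and $y\in I(D)$, then $(x,y)\subseteq I(\co(C\cup D))$.
\end{itemize}
We call $I$ \emph{additive} if $I(C+D)=I(C)+I(D)$ for all $C,D\in\cC$ that lie in the same space.
\end{definition}

\begin{remark}
For $\cK$ and $\cH$ it makes no difference if $I$ is only defined on subsets of the single space $l_2$. Indeed, we can extend it by $I(C)=U^{-1}(I(U(C)))$, where $U$ is a linear isometry of the ambient space of $C$ into $l_2$. By (A3) the result does not depend on $U$, and the axioms and additivity are preserved.
\end{remark}

\begin{proposition}\label{prop:adm}
Both $\fri$ and $\qri$ are admissible interiors on $\cC$.
\end{proposition}
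\begin{proof}
We have already noted (A1) and (A2). Condition (A3) is a part of \eqref{eq:rules} for $\fri$, and for $\qri$ it follows by composing the functional in \eqref{eq:qri} with $T$.

To check (A4), let $M=\co(C\cup D)$ and $z\in(x,y)$. The face $F_{\min}(z,M)$ contains $F_{\min}(x,C)$ and $F_{\min}(y,D)$. If $x\in\fri C$ and $y\in\fri D$, then its closure is a convex set containing $C\cup D$, and so $z\in\fri M$. A functional that attains its minimum over $M$ at $z$ also attains it at $x$ and $y$. If $x\in\qri C$ and $y\in\qri D$, then it equals this minimum on $C\cup D$, and so $z\in\qri M$.
\end{proof}

\begin{example}\label{eg:delta}
Let $u_n=2^{-n}e_n$, where $(e_n)$ is the standard basis of $l_2$, and consider the compact convex sets
\[
\Delta^{\pm}=\Bigl\{\sum_{n}\lambda_nu_n\,\Big|\,\sum_n|\lambda_n|\leq1\Bigr\},\qquad
\Delta=\Bigl\{\sum_n\lambda_nu_n\in\Delta^\pm\,\Big|\,\lambda_n\geq0\ \forall n\Bigr\}.
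\]
The first is a compact version of \cite[Example~2.20]{BorweinLewis}. Put $m(\sum_n\lambda_nu_n)=\sum_n\lambda_n$, which is a discontinuous affine function on $\Delta^\pm$, and let $\bar u=\sum_n2^{-n}u_n$.

By \eqref{eq:series} the face $F_{\min}(\bar u,\Delta)$ contains every $u_n$. Since $u_n\to0$, it is dense in $\Delta$. On the other hand, $m$ attains its maximum over $\Delta^\pm$ at $\bar u$. Hence $m=1$ on $F_{\min}(\bar u,\Delta^\pm)$, and this face lies in $\Delta$. Therefore
\[
\bar u\in\fri\Delta,\qquad \bar u\notin\fri\Delta^\pm.
\]
Note also that $\icr\Delta=\emptyset$, since no summable sequence dominates every other one up to a constant. We will use the pyramid
\[
\Lambda=\co\bigl((\Delta\times\{0\})\cup\{(0,1)\}\bigr)=\{(s,t)\in\Delta\times\R\,|\,0\leq t\leq1-m(s)\}.
\]
Its only point with first coordinate $\bar u$ is $(\bar u,0)$, and $(\bar u,0)\notin\qri\Lambda$ by \eqref{eq:qri}.
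\end{example}

\begin{example}\label{eg:others}
Following Michael \cite{Michael}, say that $x\in C$ is an inside point if it lies in no relatively closed face other than $C$. In analogy with the quasi-interior points of cones \cite{Schaefer}, we can also consider the points $x\in C$ for which the closed affine hull of $F_{\min}(x,C)$ contains $C$.

Both notions lie between $\fri$ and $\qri$, which gives (A1) and (A2). For the first notion, (A3) and (A4) hold because preimages of relatively closed faces, and their intersections with convex subsets, are relatively closed faces. For the second, they follow from $T(F_{\min}(x,C))\subseteq F_{\min}(Tx,T(C))$ and the proof of Proposition~\ref{prop:adm}. The closure of $F_{\min}(\bar u,\Delta^\pm)$ contains all $u_n$ and the centre of symmetry of $\Delta^\pm$, so $\bar u$ is an interior point of $\Delta^\pm$ in both senses. Thus these two admissible interiors, and hence also $\qri$, differ from $\fri$ on $\cK$.
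\end{example}

\section{The sum rule}\label{sec:sum}

In this section we show that the face relative interior is additive, and that none of our three main assumptions can be dropped. The proof combines convex series with two known ideas: a face of a sum is a sum of faces (see \cite[Theorem~6.1]{Scott} for general vector spaces), and bounded summands can be cancelled \cite{Radstrom}.

\begin{theorem}[Sum rule]\label{thm:sum}
Let $C$ and $D$ be nonempty bounded CS-compact subsets of a Hausdorff locally convex space $X$, both separable and metrisable in the induced topology. Then
\[
\fri(C+D)=\fri C+\fri D.
\]
In particular, $\fri$ is additive on $\cK$, $\cH$ and $\cB$.
\end{theorem}
\begin{proof}
In view of \eqref{eq:rules}, we only need to decompose a given $x\in\fri(C+D)$. Let $F=F_{\min}(x,C+D)$ and
\[
G=\{(c,d)\in C\times D\,|\,c+d\in F\}.
\]
The projections $G_1\subseteq C$ and $G_2\subseteq D$ of $G$ are nonempty and convex, and $F\subseteq G_1+G_2$. Since $F$ is dense in $C+D$, for every $f\in X^*$ we have
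\[
\sup f(C)+\sup f(D)=\sup f(F)\leq\sup f(G_1)+\sup f(G_2).
\]
All these numbers are finite, so $\sup f(G_1)=\sup f(C)$ and $\sup f(G_2)=\sup f(D)$. By the separation theorem $G_1$ is dense in $C$ and $G_2$ is dense in $D$.

Choose a sequence of pairs $(c_n,d_n)$ that is dense in $G$. Then $(c_n)$ is dense in $C$ and $(d_n)$ is dense in $D$. By \eqref{eq:alfsen} there are $c_n'\in C$, $d_n'\in D$ and $t_n\in(0,1)$ with
\[
x=t_n(c_n+d_n)+(1-t_n)(c_n'+d_n').
\]
Put
\[
c=\sum_n2^{-n}\bigl(t_nc_n+(1-t_n)c_n'\bigr)\in C,\qquad
d=\sum_n2^{-n}\bigl(t_nd_n+(1-t_n)d_n'\bigr)\in D.
\]
Then $c+d=x$. By \eqref{eq:series} every $c_n$ lies in $F_{\min}(c,C)$ and every $d_n$ lies in $F_{\min}(d,D)$. Hence $c\in\fri C$ and $d\in\fri D$.
\end{proof}

\begin{example}
The sum rule may fail for a compact set and a line. Let $D=\{0\}\times\R$. Then $\Lambda+D=\Delta\times\R$, so $(\bar u,0)\in\fri(\Lambda+D)$. However, no point of $\fri\Lambda+D$ has first coordinate $\bar u$.

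For the other two assumptions, note that $0\in\icr(C-C)$ for every nonempty convex set $C$, by symmetry. So the rule fails for $C$ and $-C$ whenever $\fri C=\emptyset$. This happens for the bounded separable set $C=\co\{u_n\,|\,n\in\N\}$, and for the closed bounded set $C$ of nonnegative vectors in the unit ball of $l_2(\Gamma)$ with $\Gamma$ uncountable. In both cases $F_{\min}(x,C)$ consists of vectors that vanish outside the support of $x$, and so is not dense.
\end{example}

\begin{remark}
The same symmetry argument, applied to $\Delta-\Delta$, shows that the intrinsic core is not additive on $\cK$. The set $\co\{u_n\,|\,n\in\N\}$ also shows that an assumption such as CS-closedness has to be added in \cite[Corollary~3.6]{DR}. We do not use that statement.
\end{remark}

\section{The question of minimality}\label{sec:min}

Our next goal is to prove that every admissible interior contains the face relative interior. If $0\in\fri C$, then each point of $C$ is a limit of points of $F_{\min}(0,C)$. We first show that, after lifting $C$ to another space, these approximations can be produced by linear maps. We then arrange many copies of the lifting along the branches of a tree.

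\subsection{Linear approximation from the minimal face}

Put $q=2$ if $\cC$ is $\cK$ or $\cH$, and $q=1$ if $\cC=\cB$. In an $l_q$-sum $E=(\bigoplus_{n\in\N}E_n)_q$ we denote by $\Pi_n$ the projection onto the first $n$ summands, with $\Pi_0=0$ and with $\Pi_\infty$ the identity.

\begin{lemma}\label{lem:lift}
Let $C\in\cC$ have ambient space $X$, and suppose that $0\in\fri C$. Then there exist separable Banach spaces $E_n$, a bounded subset $W$ of $E=(\bigoplus_nE_n)_q$, a bounded linear operator $Q:E\to X$ and numbers $N_n\in\N$ such that
\begin{equation}\label{eq:lift}
Q(W)=C,\qquad Q\Pi_n(W)\subseteq C\cap(-N_nC)\quad\forall n\in\N.
\end{equation}
If $q=2$, then the $E_n$ are Hilbert spaces, and if $\cC=\cK$, then $W$ is relatively compact.
\end{lemma}
\begin{proof}
Let $F=F_{\min}(0,C)$, which is dense in $C$.

Suppose first that $\cC=\cB$. Take $E_n=X$, $Qw=\sum_nw_n$ and $N_n=n$. Given $z\in C$, put $z_0=0$ and choose $z_k\in F$ with $\|z-z_k\|\leq2^{-k}$ for $k\in\N$. By \eqref{eq:facezero} there are positive integers $n_1<n_2<\cdots$ with $z_k\in-n_kC$. Let $w(z)$ have the entry $z_k-z_{k-1}$ in position $n_k$, and zeros elsewhere. Then $\|w(z)\|\leq\|z\|+2$ and $Qw(z)=z$. Moreover, $Q\Pi_nw(z)$ is either $0$ or some $z_k$ with $n_k\leq n$, so it belongs to $C\cap(-nC)$. The set $W=\{w(z)\,|\,z\in C\}$ has the required properties.

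Now let $\cC$ be $\cK$ or $\cH$. Summation is not bounded on an $l_2$-sum, so we make the increments almost orthogonal, by a blocking argument in the spirit of \cite{JZ}. Let $0=P_0\leq P_1\leq\cdots$ be orthogonal projections of finite rank on $X$ that converge pointwise to the identity. Put $k_{-1}=k_0=0$ and $F_0=\{0\}$. Once $k_{n-1}$ is defined, the sets
\[
\{z\in X\,|\,\|P_jz-p\|<4^{-n}\},\qquad j>k_{n-1},\ p\in F,
\]
are weakly open and cover the weakly compact set $C$. A finite subcover gives an integer $k_n>k_{n-1}$ and a finite set $F_n\subseteq F$ such that for every $z\in C$ we can choose $j_n=j_n(z)$ and $p_n=p_n(z)$ with
\begin{equation}\label{eq:block}
k_{n-1}<j_n\leq k_n,\qquad p_n\in F_n,\qquad\|P_{j_n}z-p_n\|<4^{-n}.
\end{equation}
By \eqref{eq:facezero} there is $N_n\in\N$ with $F_n\subseteq-N_nC$. Define the finite-dimensional Hilbert spaces
\[
H_n=(P_{k_n}-P_{k_{n-2}})X,\qquad G_n=\spn(H_n\cup F_{n-1}\cup F_n),\qquad E_n=H_n\oplus_2G_n,
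\]
where the last sum is external, and let
\[
Q\bigl((a_n,r_n)_{n\in\N}\bigr)=\sum_n(a_n+2^{-n}r_n).
\]
Since $H_n\perp H_{n'}$ for $|n-n'|\geq2$, separating the even and odd terms gives $\|\sum_na_n\|^2\leq2\sum_n\|a_n\|^2$. The Cauchy--Schwarz inequality gives $\|\sum_n2^{-n}r_n\|^2\leq\sum_n\|r_n\|^2$. Hence $Q$ is well-defined and bounded on $E$.

For $z\in C$ put $j_0=0$, $p_0=0$, and define $w(z)=(a_n,r_n)_{n\in\N}$ by
\[
a_n=(P_{j_n}-P_{j_{n-1}})z\in H_n,\qquad r_n=2^n(p_n-p_{n-1}-a_n)\in G_n.
\]
By \eqref{eq:block} we have $\|r_n\|\leq5\cdot2^{-n}$ and $j_n\geq n$. The vectors $a_n$ are pairwise orthogonal, so for all $n\geq0$
\begin{equation}\label{eq:tails}
\|w(z)-\Pi_nw(z)\|^2\leq\|z-P_nz\|^2+9\cdot4^{-n}.
\end{equation}
Taking $n=0$ shows that $W=\{w(z)\,|\,z\in C\}$ is a bounded subset of $E$. We have $Q\Pi_nw(z)=p_n\in F_n$ and $p_n\to z$, which gives \eqref{eq:lift}. Finally, if $C$ is compact, then the right-hand side of \eqref{eq:tails} tends to zero uniformly in $z\in C$. Since each $\Pi_n$ has finite rank, $W$ is then relatively compact.
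\end{proof}

\subsection{A sandwich theorem for all admissible interiors}

The following characterisation of the face relative interior is the key step.

\begin{theorem}\label{thm:universal}
Let $C\in\cC$ and $x\in C$. Then $x\in\fri C$ if and only if there is a set $L\in\cC$ with the following property: for every $y\in L$ there exists a continuous affine map $T$ between the ambient spaces such that
\[
T(L)=C\qquad\text{and}\qquad Ty\in F_{\min}(x,C).
\]
\end{theorem}
\begin{proof}
If such a set $L$ exists, take $y\in\fri L$. By \eqref{eq:rules} the face $F_{\min}(Ty,C)$ is dense in $C$. It is contained in $F_{\min}(x,C)$, so $x\in\fri C$.

For the converse we translate $C$ so that $x=0$, and take $E$, $W$, $Q$ and $N_n$ from Lemma~\ref{lem:lift}. Let
\[
\Omega=\prod_{n\in\N}\{1,2,\dots,2^nN_n\},
\]
equipped with the product topology and with the product $\mu$ of the uniform probability measures. For $b,c\in\Omega$ write $b|n=(b_1,\dots,b_n)$, and let $k(b,c)\in\{0,1,\dots,\infty\}$ be the length of the longest common initial segment of $b$ and $c$.

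For every $n\in\N$ and every finite sequence of the form $b|n$ take one copy of $E_n$, and let $Y$ be the $l_q$-sum of these countably many spaces. It is separable, and it is a Hilbert space if $q=2$. Let $J_c:E\to Y$ be the linear isometry that places $w_n$ in position $c|n$ for each $n$, with zeros elsewhere. Let $R_b:Y\to E$ be the contraction $R_by=(y_{b|n})_{n\in\N}$, and put $T_b=QR_b$. Then
\begin{equation}\label{eq:tree}
T_bJ_c=Q\Pi_{k(b,c)}\qquad\forall\, b,c\in\Omega.
\end{equation}

Consider the bounded set $V=\{J_cw\,|\,c\in\Omega,\ w\in W\}$. If $q=2$, let $L$ be its closed convex hull, and if $q=1$, let $L$ be the set of sums of all convex series in $V$. In the first case $L\in\cH$. In the second case $L\in\cB$, because a convex series of convex series can be rearranged into a single one. When $\cC=\cK$ we also need $L$ to be compact. If $c|n=c'|n$, then
\[
\|J_cw-J_{c'}w'\|\leq\|w-w'\|+2\|w-\Pi_nw\|,
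\]
so the map $(c,w)\mapsto J_cw$ is continuous. Since $\Omega\times\overline W$ is compact, $V$ is relatively compact, and so $L$ is compact. Thus $L\in\cC$ in all three cases.

By \eqref{eq:lift}, \eqref{eq:tree} and $0\in C$ we have $T_b(V)\subseteq C$ and $T_bJ_b(W)=C$. As $C$ is closed and convex when $q=2$, and CS-compact when $q=1$, it follows that
\[
T_b(L)=C\qquad\forall\,b\in\Omega.
\]

Let $\rho(v)=\inf\{t>0\,|\,-v\in tC\}$, where $\inf\emptyset=\infty$. In view of \eqref{eq:facezero}, it remains to find for each $y\in L$ some $b\in\Omega$ with $\rho(T_by)<\infty$. We do this by averaging over $b$. Put $N_0=0$, $N_\infty=\infty$ and $g_c(b)=N_{k(b,c)}$. By \eqref{eq:lift} and \eqref{eq:tree},
\begin{equation}\label{eq:gauge}
\rho(T_bJ_cw)\leq g_c(b)\qquad\forall\,w\in W,\ b,c\in\Omega.
\end{equation}
Since $\mu(\{c\})=0$, we also have
\begin{equation}\label{eq:average}
\int_\Omega g_c\,d\mu\leq\sum_{n\in\N}N_n\,\mu(\{b\,|\,b_n=c_n\})=\sum_{n\in\N}2^{-n}=1.
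\end{equation}

Let $q=2$. Then $C$ is closed, so $\rho$ is convex and lower semicontinuous. For fixed $y\in Y$ the map $b\mapsto T_by$ is continuous, since the part of $y$ in positions of length greater than $n$ tends to zero in norm. Hence
\[
\varphi(y)=\int_\Omega\rho(T_by)\,d\mu(b)\in[0,\infty]
\]
is well-defined. The function $\varphi$ is convex, and it is lower semicontinuous by Fatou's lemma. By \eqref{eq:gauge} and \eqref{eq:average} we have $\varphi\leq1$ on $V$, and therefore on $L$. So for every $y\in L$ the value $\rho(T_by)$ is finite for almost every $b$.

Let $q=1$, and write $y\in L$ as $y=\sum_i\lambda_iJ_{c^i}w^i$ with $\lambda_i>0$, $\sum_i\lambda_i=1$, $c^i\in\Omega$ and $w^i\in W$. By \eqref{eq:average} and the monotone convergence theorem there is $b\in\Omega$ with $s:=\sum_i\lambda_ig_{c^i}(b)\leq1$. In particular, $b\neq c^i$ for all $i$. By \eqref{eq:lift} and \eqref{eq:tree} there are $z_i\in C$ with $-T_bJ_{c^i}w^i=g_{c^i}(b)z_i$. Then
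\[
-T_by=(1-s)\cdot0+\sum_i\lambda_ig_{c^i}(b)z_i\in C,
\]
and so $\rho(T_by)\leq1$.
\end{proof}

\begin{theorem}[Sandwich]\label{thm:sandwich}
Every admissible interior $I$ on $\cC$ satisfies
\[
\fri C\subseteq I(C)\subseteq\qri C\qquad\forall\,C\in\cC.
\]
Thus $\fri$ is the smallest admissible interior, and $\qri$ is the largest.
\end{theorem}
\begin{proof}
Let $x\in\fri C$, and take $L$ from Theorem~\ref{thm:universal}. By (A1) there is a point $y\in I(L)$. For the corresponding map $T$, condition (A3) gives $Ty\in I(C)\cap F_{\min}(x,C)$. By \eqref{eq:alfsen} we have $x\in(Ty,z)$ for some $z\in C$. Since $I(\{z\})=\{z\}$, condition (A4) yields $x\in I(\co(C\cup\{z\}))=I(C)$.

Now let $x\in I(C)$, and let $f$ be a continuous linear functional. By (A2) and (A3) we have $f(x)\in\ri f(C)$. This rules out $f(x)=\inf f(C)<\sup f(C)$, so $x\in\qri C$ by \eqref{eq:qri}.
\end{proof}

\begin{remark}\label{rem:segment}
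This proof uses (A4) only when $D$ is a point of $C$. That special case is the usual line segment principle.
\end{remark}

\section{Uniqueness of the additive interior}\label{sec:unique}

We now show that an admissible interior that contains even one point outside the face relative interior cannot be additive. We then examine the role of each axiom.

\subsection{The characterisation}

The idea is to regard a functional that separates a point of $C$ from $F_{\min}(x,C)$ as a height, and to enclose the lower part of $C$ in a vertical cylinder. The convex hull of $C$ and the cylinder then has a vertical segment as a summand. The base of the cylinder is spread into new dimensions, so that taking the hull does not put any point of positive height above the point that we follow.

\begin{lemma}\label{lem:cylinder}
Let $C\in\cC$ and $x\in C\setminus\fri C$. Then there exist a continuous affine map $T$, sets $Z,D\in\cC$, a closed line segment $S$ and a point $y\in\fri Z$ such that
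\[
\co(T(C)\cup Z)=D+S\qquad\text{and}\qquad\tfrac12(Tx+y)\notin\qri D+S.
\]
\end{lemma}
\begin{proof}
Let $X$ be the ambient space of $C$, and take $z^*\in C\setminus\overline{F_{\min}(x,C)}$. By the separation theorem and the boundedness of $C$ there is a continuous affine function $h:X\to\R$ with
\[
h\leq0\ \text{ on }F_{\min}(x,C),\qquad h(z^*)>0,\qquad h\geq-1\ \text{ on }C.
\]
Choose a sequence $(z_n)_{n\in\N}$ in $C$ every tail of which is dense in $C$. With $u_n$ as in Example~\ref{eg:delta}, let
\[
B=\Bigl\{\Bigl(\lambda_0z+\sum_{n\geq1}\lambda_nz_n,\ \sum_{n\geq1}\lambda_nu_n\Bigr)\,\Big|\,z\in C,\ \lambda_n\geq0,\ \sum_{n\geq0}\lambda_n=1\Bigr\}\subseteq X\oplus_2l_2.
\]

We first check that $B\in\cC$. It is the set of sums of convex series in the bounded set $(C\times\{0\})\cup\{(z_n,u_n)\,|\,n\in\N\}$, so $B\in\cB$. Since $B\subseteq C\times\Delta$, for the other two classes it is enough to show that $B$ is closed when $C$ is. Suppose that points $(\xi^k,s^k)\in B$ with coefficients $\lambda^k_n$ converge to $(\xi,s)$. Then for each $n\geq1$ the numbers $\lambda_n^k$ converge to some $\lambda_n\geq0$, we have $s=\sum_{n\geq1}\lambda_nu_n$, and $\lambda_0:=1-\sum_{n\geq1}\lambda_n\geq0$. The closed set $\{(tz,t)\,|\,z\in C,\ 0\leq t\leq1\}$ contains the pairs
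\[
\Bigl(\xi^k-\sum_{n=1}^N\lambda_n^kz_n,\ 1-\sum_{n=1}^N\lambda_n^k\Bigr),\qquad k,N\in\N.
\]
Letting $k\to\infty$ and then $N\to\infty$, we get $\xi-\sum_{n\geq1}\lambda_nz_n\in\lambda_0C$. Hence $(\xi,s)\in B$.

Let $\bar v=\sum_{n\geq1}2^{-n}(z_n,u_n)$. By \eqref{eq:series} the closure of $F_{\min}(\bar v,B)$ contains all points $(z_n,u_n)$. It therefore contains $C\times\{0\}$, and being closed and convex, it contains $B$. Thus $\bar v\in\fri B$. We work in $X\oplus_2l_2\oplus_2\R$, call the last coordinate the height, and put
\[
Tz=(z,0,h(z)),\qquad Z=B\times[-1,0],\qquad y=(\bar v,-\tfrac12),\qquad S=\{(0,0)\}\times[-1,0].
\]
Then $y\in\fri Z$ by \eqref{eq:rules}. Let $M=\co(T(C)\cup Z)$, and let $D$ be the set of points of $M$ of nonnegative height. The sets $Z$, $M$ and $D$ belong to $\cC$.

We claim that $M=D+S$. Note that $B\times[-1,0]\subseteq M\subseteq B\times[-1,\infty)$. A point $(v,t)\in M$ lies in $D$ if $t\geq0$, and in $(v,0)+S\subseteq D+S$ if $t<0$. Conversely, if $(v,t)\in D$, then $(v,t)+S$ is contained in the segment joining $(v,t)$ to $(v,-1)\in M$. This proves the claim.

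Let $p=\frac12(Tx+y)$, and suppose that $p\in d+S$ with $d\in D$. We need to show that $d\notin\qri D$. Since $d\in M$, we can write
\[
d=\theta\,Tz+(1-\theta)\Bigl(\lambda_0z'+\sum_{n\geq1}\lambda_nz_n,\ \sum_{n\geq1}\lambda_nu_n,\ t\Bigr),
\]
where $\theta\in[0,1]$, $z,z'\in C$, $t\in[-1,0]$, and the $\lambda_n$ are as in the definition of $B$. The points $d$ and $p$ differ only in height. Comparing their $l_2$-coordinates gives $(1-\theta)\lambda_n=2^{-n-1}$ for all $n\geq1$, and hence $(1-\theta)\lambda_0=\frac12-\theta$. In particular, $\theta\leq\frac12$. Comparing the $X$-coordinates now gives
\[
x=2\theta z+(1-2\theta)z'.
\]
So either $\theta=0$ or $z\in F_{\min}(x,C)$. In both cases the height $\theta h(z)+(1-\theta)t$ of $d$ is at most zero. Thus $d$ minimises the height over $D$, while $Tz^*\in D$ has positive height. By \eqref{eq:qri} we conclude that $d\notin\qri D$.
\end{proof}

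\begin{theorem}[Characterisation]\label{thm:main}
Let $\cC$ be one of the classes $\cK$, $\cH$, $\cB$, and let $I$ be an admissible interior on $\cC$. The following statements are equivalent.
\begin{itemize}
\item[(i)] $I(C)=\fri C$ for every $C\in\cC$.
\item[(ii)] $I$ is additive.
\item[(iii)] $I(D+S)\subseteq I(D)+S$ for every $D\in\cC$ and every closed line segment $S$ in its ambient space.
\end{itemize}
\end{theorem}
\begin{proof}
Theorem~\ref{thm:sum} shows that (i) implies (ii), and (ii) implies (iii) because $I(S)\subseteq S$.

Assume (iii). By Theorem~\ref{thm:sandwich} we have $\fri C\subseteq I(C)$ for all $C\in\cC$. Suppose that $x\in I(C)\setminus\fri C$, and apply Lemma~\ref{lem:cylinder}. We have $Tx\in I(T(C))$ by (A3), and $y\in I(Z)$ by Theorem~\ref{thm:sandwich}. Using (A4), then (iii), and then Theorem~\ref{thm:sandwich} again, we obtain
\[
\tfrac12(Tx+y)\in I(\co(T(C)\cup Z))=I(D+S)\subseteq I(D)+S\subseteq\qri D+S.
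\]
This contradicts Lemma~\ref{lem:cylinder}, so (i) holds.
\end{proof}

\begin{remark}
The counterexample to the sum rule in \cite[Example~2]{Zalinescu} and \cite[Example~4.8]{DR} consists of a segment and a cone that is not closed, and it applies equally to $\qri$ and $\fri$. On compact sets the two notions behave differently. By Theorem~\ref{thm:main}, each of $\qri$ and the two notions of Example~\ref{eg:others} fails the rule for some compact convex set and a segment.
\end{remark}

\subsection{The role of the axioms}

The following examples are on the class $\cK$. The first two show that none of (A1), (A2), (A3) can be omitted from the implication (ii)$\Rightarrow$(i). The third shows that (A4) cannot be omitted from (iii)$\Rightarrow$(i).

\begin{example}
The rule $I(C)=\ri C$ is empty precisely on the infinite-dimensional sets in $\cK$. It is additive and satisfies all axioms except (A1). The rule $I(C)=C$ is additive and satisfies all axioms except (A2).
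\end{example}

\begin{example}
In each ambient space fix an orthonormal basis $(e_i)$ and a dense sequence $(f_n)$. Let $s_n(C)$ be the unique point of $C$ obtained by successively maximising $\langle f_n,\cdot\rangle,\langle e_1,\cdot\rangle,\langle e_2,\cdot\rangle,\dots$. Then $s_n(C+D)=s_n(C)+s_n(D)$, and $s_n(\co(C\cup D))$ is one of $s_n(C)$, $s_n(D)$. The closed convex hull of the points $s_n(C)$ is $C$, so $s(C)=\sum_n2^{-n}s_n(C)\in\fri C$. Let
\[
I(C)=\{x\in C\,|\,s(C)\in F_{\min}(x,C)\}=\bigcup_{0<t\leq1}\bigl(t\,s(C)+(1-t)C\bigr).
\]
Conditions (A1) and (A2) hold because $s(C)\in\fri C$. The sets in the union grow as $t$ decreases, and $s$ is additive, so $I$ is additive. For $M=\co(C\cup D)$ we have $s(C)+s(D)-s(M)\in M$. Hence any face of $M$ that contains $s(C)$ and $s(D)$ contains $s(M)$, which gives (A4). If in $l_2$ we choose $f_1$ with all coordinates negative, then $s_1(\Delta)=0$ and $m(s(\Delta))<1$. It follows that $\bar u\in\fri\Delta\setminus I(\Delta)$.
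\end{example}

\begin{example}
Call $C\in\cK$ an ellipsoid if it is the image of the closed unit ball of $l_2$ under a continuous affine map. Let $I(C)=\qri C$ for ellipsoids, and $I(C)=\fri C$ for all other sets. Images of ellipsoids are ellipsoids, so (A1)--(A3) hold.

A functional that is not constant on an ellipsoid has only one maximiser there. Considering the functionals that are constant on a nondegenerate segment $S$, we see that $D+S$ is never an ellipsoid of dimension greater than one. Thus $I(D+S)=\fri(D+S)$, and (iii) follows from Theorem~\ref{thm:sum}.

However, $I\neq\fri$. The point $x=\sum_n2^{-n/2}u_n$ is an extreme point of the ellipsoid $C=\{\sum_n\lambda_nu_n\,|\,\sum_n\lambda_n^2\leq1\}$, so $x\notin\fri C$. A functional supporting $C$ at $x$ must be a multiple of $(2^{n/2})_{n\in\N}\notin l_2$, and so is zero. Hence $x\in\qri C=I(C)$.
\end{example}

\section{The remaining calculus rules}\label{sec:rest}

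In addition to the sum rule, convex sets in a Euclidean space satisfy
\begin{gather*}
\ri T(C)=T(\ri C),\qquad \ri\co(C\cup D)=\bigcup\{(x,y)\,|\,x\in\ri C,\ y\in\ri D\},\\
\ri(C\cap D)=\ri C\cap\ri D\quad\text{if the right-hand side is nonempty}.
\end{gather*}
Theorem~\ref{thm:sandwich} lets us test these formulas for all admissible interiors at once.

\begin{proposition}\label{prop:nogo}
For every admissible interior $I$ on $\cC$, each of these three formulas fails for some compact convex sets when $\ri$ is replaced by $I$.
\end{proposition}
\begin{proof}
By Theorem~\ref{thm:sandwich} and Example~\ref{eg:delta} we have $\bar u\in I(\Delta)$ and $(\bar u,0)\notin I(\Lambda)$. For the projection $T(s,t)=s$ this gives $\bar u\in I(T(\Lambda))\setminus T(I(\Lambda))$.

Next, $\bar u\in I(\co(\Delta\cup\{0\}))$. However, $\bar u$ lies on no open segment $(x,0)$ with $x\in\Delta$, because $m<1$ on such a segment.

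Finally, for the segment $D=[0,2\bar u]$ we have $\bar u\in I(\Delta)\cap I(D)$. But $\Delta\cap D=[0,\bar u]$, so $\bar u\notin I(\Delta\cap D)$ by (A2).
\end{proof}

The quasi-relative interior does satisfy one half of the intersection formula \cite[Proposition~3]{Zalinescu}, whereas the face relative interior does not \cite[Example~4.9]{DR}. This loss cannot be avoided if the sum rule is to hold.

\begin{corollary}
No admissible interior on $\cC$ is additive and also satisfies $I(C\cap D)\subseteq I(C)\cap I(D)$ whenever $I(C)\cap I(D)\neq\emptyset$.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:main} we only need to consider $I=\fri$. Since $\bar u\in\fri\Delta$ and $0\in\fri\Delta^\pm$, the line segment principle gives $\bar u/2\in\fri\Delta\cap\fri\Delta^\pm$. However, $\bar u$ belongs to $\fri(\Delta\cap\Delta^\pm)=\fri\Delta$ and not to $\fri\Delta^\pm$.
\end{proof}

\section{Conclusions}

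Although it is defined through faces, the face relative interior can be recovered from calculus rules alone. It is the smallest admissible interior, and it is the only additive one.

We leave two questions open. First, we do not know whether (A4) can be weakened to the line segment principle in the implication (ii)$\Rightarrow$(i) of Theorem~\ref{thm:main}. By Remark~\ref{rem:segment} the sandwich theorem survives this change, so the question is whether some additive notion strictly larger than the face relative interior would then appear. Second, our proof for the class $\cB$ leaves the ambient space of the given set, while for $l_2$ everything can be done within one space. It would be interesting to know for which separable Banach spaces $X$ the characterisation remains true when only subsets of $X$ and affine maps of $X$ into itself are allowed.

\end{document}
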